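# Covering the input domain with ReLU networks: optimal parameter counts and an inverse-Ackermann depth hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network partitions its input domain into convex cells, and covering-based generalization bounds depend on the largest enclosing radius $\gamma_s$ of a cell. We determine how many parameters are needed to make this radius small. Let $\lambda_1=\log,\ \lambda_2=\log^*,\ \lambda_3,\dots$ be the inverse-Ackermann hierarchy. On the nonnegative part of the unit $d$-ball, for every even number $L$ of hidden layers, the least number of nonzero weights that achieves $\gamma_s\le\gamma\le 1/2$ is
$$\Theta\Big(d\,\big[L(\gamma^{-2/L}-1)+\lambda_L(d)\big]\Big),$$
with absolute constants. On the whole ball, the same lower bound holds and one extra layer attains it. Thus no network of bounded depth can halve the radius with $\mathcal O(d)$ parameters, and the depth required is the inverse Ackermann function of $d$, up to an additive constant.

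The method also separates every pair of consecutive depths at constant accuracy. For each $L\ge1$, approximating the Shannon entropy of a probability vector within a fixed additive error takes $\Theta(d\lambda_L(d))$ weights. All lower bounds allow arbitrary real weights and skip connections.

## 1 Introduction

One approach to generalization divides the input domain into small regions and compares each test point with a training point in the same region [2]. Hwang [1] proposed using the partition induced by the network itself. His bound for Lipschitz regression is proportional to the enclosing radius $\gamma_s$ of the cells, and his bound for classification to a power of it.

To express these bounds through the number of parameters $\#W$, he introduces an oracle that halves the radius. He outlines an implementation, subject to an assumption on the shapes of the cells, and reports the rate $\gamma_s\le 1/\#W$. He then asks which hyperplane arrangements implement the oracle efficiently, and which network structures give faster decay [1, Section 6.4].

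We answer both questions. The main difficulty is the dimension. A unit vector may have $k$ coordinates of size $k^{-1/2}$ for any $k\le d$, so each coordinate must be resolved at about $\log d$ scales. A deep network can share this work among coordinates, and the problem is to find how much sharing each layer permits.

Write $F^{(t)}$ for the $t$-fold iterate of $F$, and define
$$A_1(t)=2^t,\qquad A_{L+1}(t)=A_L^{(t)}(1),\qquad \lambda_L(d)=\min\{t\ge0: A_L(t)\ge d\}.$$
The inverse Ackermann function is $\alpha(d)=\min\{L:\lambda_L(d)\le3\}$. We also put
$$\psi_h(\gamma)=h(\gamma^{-1/h}-1),$$
which decreases to $\ln(1/\gamma)$ as $h$ grows.

### 1.1 Contributions

- **The cost of covering.** With $L\ge2$ layers, radius $\gamma\le1/2$ requires order $d[\psi_{\lceil L/2\rceil}(\gamma)+\lambda_L(d)]$ weights. An explicit network achieves this with $\lfloor L/2\rfloor$ in place of $\lceil L/2\rceil$ on nonnegative inputs. Signed inputs take one more layer (Theorem 5).

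- **The best possible decay.** The optimal radius is $\exp(-\Theta(\#W/d))$ once $\#W$ exceeds a constant multiple of $d$. Reaching it takes depth $\Theta(\log(1/\gamma)+\alpha(d))$. In fixed dimension, three layers are necessary and sufficient for decay faster than $1/\#W$ (Corollary 10).

- **A hierarchy through all depths.** Regression of the entropy function at constant accuracy costs $\Theta(d\lambda_L(d))$ weights for every $L$ (Theorem 11). The same lower bound holds for any classifier that separates a small ball from the unit sphere (Theorem 3).

Section 2 reviews earlier work. Section 3 proves the lower bounds and states the covering theorem. Section 4 constructs the matching networks. Section 5 draws the consequences for depth and generalization, and Section 6 discusses what remains open.

## 2 Related works

The number of cells of a ReLU network has been studied extensively [3, 4]. Composing sawtooth functions produces exponentially many cells [3, 5, 6], and we use this device. Gribonval et al. [7] showed, for functions of one variable, that the exponent is about half the depth when weights are counted instead of neurons. Lemma 4 extends their upper bound to all dimensions. Tessellations by dense random hyperplanes are treated in [8].

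The closest predecessor of our construction is the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski [9]. It reaches size $\mathcal O(d\log(1/\epsilon))$ with planar folds arranged in a binary tree of height $\log d$.

The classical depth separations concern one versus two hidden layers [10], rapidly oscillating targets [5], or accuracy tending to zero [6]. Constant accuracy can remove a superpolynomial separation [11], and superpolynomial separations for benign targets at larger depths face complexity-theoretic barriers [12]. Superlinear bounds at every constant depth are known for threshold circuits computing parity [13] and for ReLU networks computing the maximum exactly [14]. With real-valued neurons, however, both parity on the Boolean cube and constant-accuracy approximation of the maximum on $[0,1]^d$ take only $\mathcal O(d)$ weights at constant depth. We know of no earlier tight bounds separating all consecutive depths for constant-accuracy approximation of a natural high-dimensional function.

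Inverse-Ackermann trade-offs are known for superconcentrators [15, 16], prefix sums [17], and encoders of good codes [18]. Lemma 1 adapts the degree-gap argument of [15, 16], and Lemma 7 follows the recursion of [17]. Those lower bounds use the connectivity required between many inputs and many outputs. Our networks have at most one output, so we need a different obstruction, which is the multiscale argument of Lemma 2. We also use layerwise counting of sign patterns as in [19], a vertex argument as in [20], and an induction in the spirit of [21].

## 3 Main results

A network $\mathcal M$ with $L$ layers has inputs $x_1,\dots,x_d$, where $d\ge2$, and neurons in layers $1,\dots,L$. Layers may be empty. A neuron outputs $\rho(z)=\max(z,0)$, where its pre-activation $z$ is an affine function of the inputs and of the neurons in lower layers. The output $\mathcal M(x)$ is a real affine function of the inputs and neurons.

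A *wire* is a nonzero weight, and $\#W$ is the number of wires. Neurons without incoming wires can be absorbed into biases, so there are at most $\#W$ neurons.

The *pattern* of $x$ is the set of neurons with positive pre-activation. A *cell* is a nonempty set consisting of all inputs with a given pattern. By induction over the layers, each cell is convex and every neuron is affine on it.

For a domain $X$, let $\gamma_s(\mathcal M;X)$ be the maximum, over cells $P$, of the radius of the smallest ball enclosing $P\cap X$. Let $W_L(X,\gamma)$ be the least $\#W$ of an $L$-layer network with $\gamma_s(\mathcal M;X)\le\gamma$. We write $B_d$ for the unit ball and $B_d^+$ for its nonnegative part. The entropy of a probability vector is $H(x)=-\sum_i x_i\ln x_i$. Constants are absolute unless indicated otherwise.

Each $A_L$ is increasing, and induction gives
$$A_L(t)\ge2^t,\qquad A_{L+1}(s+t)=A_L^{(s)}(A_{L+1}(t))\ge A_L^{(s)}(t),\qquad A_L(4)\ge4L. \tag{1}$$

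### 3.1 Lower bound from the input dimension

We first remove a few neurons so that many inputs no longer interact. We then find a scale that the remaining neurons fail to resolve. Finally, we move a long way at that scale while holding the removed neurons constant.

#### 3.1.1 Isolating inputs

Fix integers $L\ge2$, $w\ge1$ and $\kappa\ge6$, and assume
$$\#W\le wd,\qquad d\ge A_L(13w+\kappa+4). \tag{2}$$
Put $r_*=A_L(w+\kappa+4)$, so that $r_*\ge\max(w,\kappa,4L,16)$. For an integer $r\ge16$, define
$$T=2^{r^3+2},\qquad K=2^{rT},\qquad Q=8r^5K^{4T+2}. \tag{3}$$
Let $G_j=A_j^{(3)}$. We have $Q\le K^{5T}$, $6r^4\le T$ and $3r^3+r\le2^r$. Together with (1), these give
$$rQ^{r^3}\le2^{T^3}\le G_1(r),\qquad G_j^{(r^3)}(r)\le A_{j+1}(3r^3+r)\le G_{j+1}(r). \tag{4}$$

We process the layers in order, discarding some inputs and freezing some neurons. An input *reaches* a neuron if a directed path joins them through unfrozen neurons. At step $\ell$, let $s(v)$ be the number of remaining inputs that reach the neuron $v$ of layer $\ell$. Consider the following disjoint intervals:

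- for $\ell=1$, the intervals $\big(G_{L-1}^{(i)}(r_*),\,G_{L-1}^{(i+1)}(r_*)\big]$ with $0\le i<4w$;
- for $1<\ell<L$, the intervals $\big(G_{L-\ell}^{(i)}(r_{\ell-1}),\,G_{L-\ell}^{(i+1)}(r_{\ell-1})\big]$ with $0\le i<r_{\ell-1}^3$;
- for $\ell=L$, the intervals $(rQ^i,\,rQ^{i+1}]$ with $0\le i<r^3$, where from now on $r=r_{L-1}$.

Let $(r_\ell,R_\ell]$ be the interval for which the sum of the values $s(v)$ lying in it is smallest. Discard every input that reaches a neuron with $s(v)\in(r_\ell,R_\ell]$, and freeze every neuron with $s(v)>R_\ell$. By (4), the chosen intervals are nested. By (1) and (2), $R_1\le d$.

After step $\ell$, each unfrozen neuron of the first $\ell$ layers is reached by at most $r_\ell$ remaining inputs. Hence, if $E_\ell$ wires enter layer $\ell$ and $r_0=1$,
$$\sum_{v\text{ in layer }\ell}s(v)\le E_\ell\, r_{\ell-1}. \tag{5}$$
Step 1 therefore discards at most $d/4$ inputs. Each later step discards at most $wd/r_{\ell-1}^2\le d/(4L)$. At least $d/2$ inputs remain.

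By (5), the set $U$ of frozen neurons has size at most $\#Wr/R_L\le dr^2/R_L$. Put
$$m=\lceil dr^2/R_L\rceil\le2dr^2/R_L.$$
Then $\#W/m\le R_L\le2^{T^3}$.

Again by (5), at most $d/r\le d/4$ remaining inputs reach more than $r^3$ unfrozen neurons. Among the others, greedily select inputs that reach no common unfrozen neuron. Each selection eliminates at most $r^3r_L$ candidates. The number selected is thus at least
$$\frac{d}{4r^3r_L}=\frac{dQ}{4r^3R_L}\ge mK^{4T+2}.$$

**Lemma 1.** *Under (2), there are integers $r\ge\max(\kappa,L,16)$ and $m\ge1$, a set $U$ of at most $m$ neurons, and a set $I$ of $n=mK^{4T+2}$ inputs, with $T,K$ as in (3), such that $\#W\le m2^{T^3}$ and the following holds. After $U$ is deleted, the sets $N_i$ of neurons reachable from the inputs $i\in I$ are disjoint and have size at most $r^3$.* ∎

#### 3.1.2 Finding an unresolved scale

The frozen neurons could detect the scale of the input and move the thresholds of the other neurons to that scale. We therefore choose an input that contains many scales at once, and that works for every possible value of the frozen neurons.

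Keep the setting of Lemma 1, and fix $p\in\{1,2\}$ and $\eta>0$. For $1\le j\le T$, let
$$k_j=nK^{-4j},\qquad a_j=\eta(Tk_j)^{-1/p},\qquad D_j=[a_j/2,\,(K+1)a_j].$$
The $k_j$ are integers with $k_j\ge mK^2$ and $\sum_jk_j\le n$. The bands $D_j$ are disjoint because $a_{j+1}\ge K^2a_j$.

For $\theta\in\mathbb R^U$, let $\mathcal M_\theta$ be the network in which the outputs of $U$ are replaced by $\theta$ and the inputs outside $I$ are zero. In $\mathcal M_\theta$, the neurons of $N_i$ depend only on $(x_i,\theta)$. The other unfrozen neurons depend only on $\theta$.

Call the pair $(i,j)$ *cut* by $\theta$ if the pattern of $N_i$ differs at the two endpoints of $D_j$. As $x_i$ varies, $N_i$ has at most $2^{r^3}=T/4$ patterns, each occupying an interval. Thus an uncut pair has constant pattern on $D_j$, and each $i$ belongs to at most $T/4$ cut pairs.

We next count the possible tables of cut pairs. The table is determined by the pattern of an $L$-layer network with input $\theta$. This network consists of the neurons that depend only on $\theta$, together with one copy of each $N_i$ for each of the $2T$ endpoints. It has at most $2T\#W$ neurons.

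Any $N$ affine functions on $\mathbb R^m$ have at most $\sum_{i\le m}\binom Ni\le(e(1+N/m))^m$ patterns. Applying this layer by layer bounds the number of tables by
$$\big(e(1+2T\#W/m)\big)^{mL}\le e^{mLT^3}\le e^{mT^4}.$$

For each table, fix an index $j$ for which at most $n/4$ pairs $(i,j)$ are cut. Choose disjoint sets $I_1,\dots,I_T\subset I$ of sizes $k_1,\dots,k_T$ uniformly at random.

Hoeffding's inequality [22] states that the mean of $k$ draws without replacement from a $\{0,1\}$-valued population exceeds the population mean by $t$ with probability at most $e^{-2kt^2}$. For a given table and its index $j$, more than half of $I_j$ is therefore cut with probability at most $e^{-mK^2/8}$. Since $K^2/8>T^4$, some choice of the sets avoids this event for every table.

For that choice, put $x=\sum_ja_j\mathbf 1_{I_j}$, so that $\|x\|_p=\eta$. Let $\theta$ be the actual outputs of $U$ at $x$. Let $j$ be the index of its table, and let $S$ be the set of $i\in I_j$ for which $(i,j)$ is uncut. Write $k=k_j$ and $a=a_j$. Then $|S|\ge k/2$.

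For $v\in[-a/2,Ka]^S$, all unfrozen neurons of $\mathcal M_\theta$ have the same pattern at $x+v$ as at $x$. The pre-activations of $U$, computed in $\mathcal M_\theta$, are consequently affine in $v$. Let $V$ be the common kernel of their linear parts. Its codimension is at most $m\le k/K^2$.

If $v$ also lies in $V$, induction over the layers shows that $\mathcal M$ and $\mathcal M_\theta$ agree at $x+v$ on every neuron. Hence $x+v$ lies in the cell of $x$.

*The case $L=1$.* Assume $\#W\le wd$, and set $T=1$ and $K=2^\kappa$. For each power of two $k\in[K^2,d]$, choose a random $k$-set $S$ of inputs. Put $a=\eta k^{-1/p}$ and $x=a\mathbf 1_S$.

The *threshold* of a wire is the value of its input that makes the pre-activation vanish when all other inputs are zero. Freeze each neuron that has at least two wires from $S$, or a wire from $S$ with threshold in $[a/2,(K+1)a]$. The other neurons keep their pattern on $x+[-a/2,Ka]^S$, so $V$ can be defined as before.

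Let $m_k$ be the expected number of frozen neurons. A neuron with $f$ incoming wires meets the first condition with probability at most $\min(1,(fk/d)^2)$. A given threshold lies in the band for at most $2\kappa+5$ values of $k$. Therefore
$$\sum_k\frac{m_k}{k}\le\sum_{\text{neurons}}\sum_k\min\Big(\frac1k,\frac{f^2k}{d^2}\Big)+(2\kappa+5)\frac{\#W}{d}\le(2\kappa+9)w.$$
There are at least $\lambda_1(d)-2\kappa$ values of $k$. If this number is at least $K^2(2\kappa+9)w$, some choice of $k$ and $S$ freezes at most $k/K^2$ neurons.

**Lemma 2.** *For each integer $\kappa\ge6$, there is $C_\kappa$ with the following property. Let $L,w\ge1$ be integers, and let $\mathcal M$ have $L$ layers, with $\#W\le wd$ and $\lambda_L(d)\ge C_\kappa w$. For $p\in\{1,2\}$ and $\eta>0$, there exist*

- *integers $T\ge1$, $K\ge2^{\kappa T}$ and $k\ge K^2$;*
- *a point $x\ge0$ with $\|x\|_p=\eta$, equal to $a=\eta(Tk)^{-1/p}$ on a set $S$ of at least $k/2$ coordinates;*
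- *a subspace $V\subset\mathbb R^S$ of codimension at most $k/K^2$,*

*such that $x+\big(V\cap[-a/2,Ka]^S\big)$ lies in one cell.* ∎

#### 3.1.3 Covering, classification, and regression

In Lemma 2, fix any $c\in\mathbb R^d$ and impose three more linear conditions on $v\in V$:

- $\sum_iv_i=0$;
- $\langle v,c\rangle=0$;
- the linear part of the output on the cell vanishes at $v$.

The codimension is now at most $4k/K^2\le k/(16K)$. Let $v$ be a vertex of the intersection of this subspace with $[-a/2,Ka]^S$. The number $f$ of its coordinates strictly between the bounds is at most the codimension.

Suppose that $u$ coordinates equal $Ka$. The condition $\sum_iv_i=0$ gives $(u+f)K\ge(|S|-u-f)/2$, and so
$$u\ge\frac{k}{4K+2}-\frac{k}{16K}\ge\frac{k}{8K}. \tag{6}$$

Take $p=2$ and $\eta<1$. By (6),
$$\|v\|_2^2\ge uK^2a^2\ge\frac{K\eta^2}{8T}\ge\frac{2^\kappa\eta^2}{8},$$
which is at least $4$ for large $\kappa$. The segment from $x$ to $x+v$ then contains a nonnegative unit vector $x'$. It has the same cell and the same output as $x$, and
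$$\|x'-c\|_2^2=1-2\langle x,c\rangle+\|c\|_2^2\ge1-\eta^2.$$
The cell does not depend on $c$, so its enclosing radius in $B_d^+$ is at least $\sqrt{1-\eta^2}$.

Now apply Lemma 2 with $p=1$ and norm $1$. Both $x$ and $x+v$ are probability vectors. With $g(t)=(1+t)\ln(1+t)-t\ge0$, we obtain
$$H(x)-H(x+v)=a\sum_{i\in S}g(v_i/a)\ge auK(\ln K-1)\ge\frac{\ln K-1}{8T}\ge\frac{\kappa\ln2-1}{8}.$$

**Theorem 3.** *For each $\eta\in(0,1)$, there is $C_\eta$ such that the following holds for all integers $L,w\ge1$. If $\mathcal M$ has $L$ layers, $\#W\le wd$ and $\lambda_L(d)\ge C_\eta w$, then:*

*(i) $\gamma_s(\mathcal M;B_d^+)\ge\sqrt{1-\eta^2}$;*

*(ii) $\mathcal M$ takes the same value at some point of norm $\eta$ and some point of norm $1$;*

*(iii) $\mathcal M$ takes the same value at two probability vectors whose entropies differ by at least $1/\eta$.* ∎

### 3.2 Lower bound from the radius

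We show that, for a given number of wires, two layers create about as many cells as one. Consider two layers on $\mathbb R^d$ in which every neuron may receive any affine function of the input at no cost. Give a first-layer neuron the mass $\omega_v=1$. Give a second-layer neuron with $f$ first-layer predecessors the mass $\omega_v=1+f$. Let $\Omega$ be the total mass.

*General position.* Choose one point in each cell. Lower the first-layer biases by amounts in $(0,\epsilon^2)$ and the second-layer biases by amounts in $(\epsilon,2\epsilon)$. For small $\epsilon$, the chosen points keep their patterns and have no zero pre-activation. Add $d+1$ first-layer *boundary neurons*, whose hyperplanes bound a simplex containing these points in its interior.

For a fixed first-layer pattern, all pre-activations are affine functions. Their constant terms depend on the biases through an invertible triangular map. For generic biases, any of these functions that have a common zero therefore have independent gradients. In particular, at most $d$ pre-activations vanish at any point. For a set $J$ of $d$ neurons, let $Z(J)$ be the number of points of the simplex at which all their pre-activations vanish.

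*Counting faces.* Let $\mathcal A$ be a set of neurons that contains the boundary neurons and all predecessors of its members. Let $J_0\subset\mathcal A$ have size $d-j$. A *face* is a nonempty subset of the simplex obtained by setting the pre-activations in $J_0$ to zero and prescribing strict signs on $\mathcal A\setminus J_0$.

The closure of a face is a $j$-dimensional polytope. At each of its vertices, exactly $j$ further pre-activations vanish. One vertex and the $j$ corresponding signs determine the face. Hence
$$\#\{\text{faces}\}\le2^j\sum_{J'\subset\mathcal A\setminus J_0,\ |J'|=j}Z(J_0\cup J'). \tag{7}$$
In particular, there are at most $2^d\sum_{|J|=d}Z(J)$ cells.

*Counting zeros.* Suppose that $J$ contains $j_t$ second-layer neurons with $2^t\le\omega_v<2^{t+1}$, for each $t\ge0$. Let $t$ be the highest occupied class, and obtain $J_0$ by removing this class from $J$. Let $\mathcal A$ consist of $J_0$, the predecessors of $J$, and the boundary neurons.

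Every point counted by $Z(J)$ lies in a face. Each face contains at most one such point, because the $d$ equations are affine there with independent gradients. The set $\mathcal A\setminus J_0$ consists of at most
$$P_t=d+1+\sum_{s\le t}j_s2^{s+1}$$
first-layer neurons. Thus (7) replaces the highest class by first-layer neurons.

Repeat until only first-layer neurons remain, in which case $Z\le1$. Using $y^j\le e^{jy}$ and $\sum_tP_t2^{-t}\le8d$, we obtain
$$Z(J)\le\prod_{t:\,j_t>0}\Big(\frac{2eP_t}{j_t}\Big)^{j_t}\le(2e)^d\exp\Big(\sum_tP_t2^{-t}\Big)\prod_{v\in J}\omega_v\le(2e^9)^d\prod_{v\in J}\omega_v.$$
The sum of $\prod_{v\in J}\omega_v$ over all $J$ is at most $(\Omega+d+1)^d/d!$. The two layers therefore have at most $\big(4e^{10}(2+\Omega/d)\big)^d$ cells.

For a general network, apply this to consecutive pairs of layers, inside each cell of the preceding layers. The mass of a pair is at most twice the number of wires entering it. The arithmetic–geometric mean inequality then gives the following bound.

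**Lemma 4.** *With $h=\lceil L/2\rceil$ and $C_0=8e^{10}$, an $L$-layer network has at most $\big(C_0(1+\#W/(dh))\big)^{dh}$ cells.* ∎

### 3.3 Network parameters

Suppose that $\gamma_s(\mathcal M;B_d^+)\le\gamma\le1/2$. Then $\#W\ge d/2$. Otherwise two inputs are unused, and two coordinate unit vectors share a cell. Theorem 3(i), with $\eta=1/2$ and $w=\lceil\#W/d\rceil\le3\#W/d$, now gives $\#W\ge c\,d\lambda_L(d)$.

Comparing volumes shows that there are at least $(2\gamma)^{-d}$ cells. Put $h=\lceil L/2\rceil$. If $\gamma^{-1/h}\ge4C_0$, Lemma 4 gives $\#W\ge dh\gamma^{-1/h}/(4C_0)$.

Otherwise $\psi_h(\gamma)\le4C_0\ln(1/\gamma)$. There are at most $2^{\#W}$ cells, and with $\#W\ge d/2$ this gives $3\#W\ge d\log_2(1/\gamma)$. In both cases, $\#W\ge c\,d\psi_h(\gamma)$.

These estimates and Proposition 8 below yield our main theorem.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$, $L\ge2$ and $0<\gamma\le1/2$,*
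$$c\,d\big[\psi_{\lceil L/2\rceil}(\gamma)+\lambda_L(d)\big]\le W_L(B_d^+,\gamma)\le C\,d\big[\psi_{\lfloor L/2\rfloor}(\gamma)+\lambda_L(d)\big].$$
*The lower bound also holds for $L=1$ and for $W_L(B_d,\gamma)$. The upper bound also holds for $W_{L+1}(B_d,\gamma)$.* ∎

## 4 Oracle implementation using DNNs

The network groups the coordinates into nested blocks and locates the ratio of each block sum to the sum of its parent. Large blocks need many thresholds, but there are few large blocks.

### 4.1 Locating a ratio

Let $b$ be a power of two. Divide each of $[0,1/b],[1/b,2/b],[2/b,4/b],\dots,[1/2,1]$ into $q_1$ equal parts. This gives a grid $0=t_0<\dots<t_M=1$ with $M=q_1(1+\log_2b)$. A grid interval containing $t$ has length at most $\max(t,1/b)/q_1$.

For $0\le s\le S$ with $S>0$, the pattern of the neurons $\rho(s-t_iS)$, $0\le i<M$, determines a grid interval containing $s/S$.

Let $\zeta$ be the piecewise linear function with $\zeta(t_i)=i\bmod2$. Then $S\zeta(s/S)$ is a linear combination of these neurons, and it is nonnegative. One more neuron therefore computes it. Since $\zeta$ maps each grid interval affinely onto $[0,1]$, we can repeat the step on the pair $(S\zeta(s/S),S)$. We do so $h-1$ times, using the uniform grid with $q$ intervals.

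**Lemma 6.** *This module has $2h-1$ layers and at most $3q_1(1+\log_2b)+3hq$ wires. If two admissible inputs have the same pattern, their ratios $t,t'$ satisfy*
$$|t-t'|\le\frac{\max(t,1/b)}{q_1q^{h-1}}.$$
∎

As a first application, attach the module to $(x_i,1)$ and $(-x_i,1)$ for every $i$. A negative first argument behaves like zero. Take $b\in[\sqrt d,2\sqrt d]$, $q=\lceil\gamma^{-1/h}\rceil$ and $q_1=4q$. Two points of $B_d$ in the same cell are then at distance at most $\sqrt2(1+\sqrt2)\gamma/4\le\gamma$. Hence
$$W_{2h-1}(B_d,\gamma)\le Cd(h+\log d)\gamma^{-1/h}. \tag{8}$$

### 4.2 Computing block sums

Let $x\ge0$, $L\ge2$ and $\gamma\le1/2$. Put $\tau_j=A_2(j)$ and $b_j=\tau_j^4$. Then
$$\log_2b_j=4\tau_{j-1},\qquad\tau_j\ge2^j,\qquad\sum_{j\ge0}1/\tau_j\le2.$$
Let $J$ be the first index with $b_J\ge d$. Level $j\le J$ divides the coordinates into consecutive blocks of size $b_j$, the last possibly shorter. The levels are nested, level $0$ consists of the inputs, and level $J$ is a single block.

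The block sums $S_B=\sum_{i\in B}x_i$ are nonnegative, so neurons compute them exactly. Computing a whole level from a lower level $i$ takes at most $2d/b_i$ wires.

Let $\Lambda_s=\{A_s(t):t\ge0\}$. By (1), $\Lambda_{s+1}\subset\Lambda_s$, and the successor of $\sigma$ in $\Lambda_{s+1}$ is $A_s(\sigma)$. Compute each level $1\le j\le J$ by the first rule that applies.

1. If $j\in\{L-1,J\}$, or $\tau_j\in\Lambda_L$, or $\tau_{j-1}\le1/\gamma$, compute it from the inputs in layer 1.
2. If $j<L-1$, compute it from level $j-1$.
3. Otherwise, let $s\in[2,L-1]$ be largest with $\tau_j\in\Lambda_s$. Let $\sigma$ be the largest element of $\Lambda_{s+1}$ below $\tau_j$. Compute level $j$ from the level $i$ with $\tau_i=\max(\sigma,\tau_{L-1})$.

Rule 1 uses $\mathcal O(d[\lambda_L(d)+\log(1/\gamma)])$ wires. Rule 2 uses at most $4d$ wires and fewer than $L-1$ layers.

For rule 3, downward induction on $s$ places the level in layer at most $L-s+1\le L-1$. A given pair $(s,\sigma)$ serves at most $\sigma$ levels, because $\tau_j=A_s(t)<A_s(\sigma)$ forces $t<\sigma$. Since $\tau_{L-1}\ge L$, the cost of rule 3 is at most
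$$L\sum_{\sigma\in\Lambda_2}\sigma\cdot\frac{2d}{\sigma^2\tau_{L-1}^2}\le4d.$$

**Lemma 7.** *All block sums can be computed in $L-1$ layers with $\mathcal O(d[\lambda_L(d)+\log(1/\gamma)])$ wires. Level $J$ and the levels with $\tau_{j-1}\le1/\gamma$ lie in layer 1.* ∎

### 4.3 The covering network

Put $h=\min(\lfloor L/2\rfloor,\lceil\log_2(1/\gamma)\rceil)$ and $q=\lceil\gamma^{-1/h}\rceil$. Since $\gamma^{-1/h}\ge\sqrt2$, we have $hq=\mathcal O(\psi_h(\gamma))$. If $h<\lfloor L/2\rfloor$, then $hq=\mathcal O(\log(1/\gamma))$. In either case,
$$hq=\mathcal O(\psi_{\lfloor L/2\rfloor}(\gamma)).$$

For each block $B$ of level $j\ge1$ and each child $D$ of $B$, attach the module of Lemma 6 to $(S_D,S_B)$ with $b=b_j$. Write $\tau=\tau_{j-1}$.

- If $\tau\le1/\gamma$, use $h$ stages and $q_1=16\tau q$. Both sums are available after layer 1, so the module ends by layer $2h\le L$. The level costs $\mathcal O(dhq/\tau^2)$ wires.
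- If $\tau>1/\gamma$, use one stage and $q_1=16\tau^2$. The module ends by layer $L$. The level costs $\mathcal O(d/\tau)$ wires.

In both cases, the ratio $t_D=S_D/S_B$ is located within $\epsilon_j\max(t_D,1/b_j)$, where $\epsilon_j=\gamma/(16\tau_{j-1})$.

Finally, let $S$ be the sum of all coordinates. Attach an $h$-stage module to $(S,\sqrt d)$, with $b\in[\sqrt d,2\sqrt d]$ and $q_1=16q$. It locates $S$ within $\gamma\max(S,1)/16$. The whole network has $L$ layers and $\mathcal O(d[\psi_{\lfloor L/2\rfloor}(\gamma)+\lambda_L(d)])$ wires.

Let $x,x'\in B_d^+$ share a cell, and mark quantities belonging to $x'$ with a prime. At level 0, put $u_B=1$. At higher levels, put $u_B=x|_B/S_B$, or $u_B=0$ if $S_B=0$. In the latter case $S'_B=0$ too, since the two patterns agree. We claim that, at level $j$,
$$\|u_B-u'_B\|_2\le\delta_j\|u_B\|_2,\qquad\text{where }1+\delta_j=\prod_{i=1}^j(1+2\epsilon_i).$$

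This is clear for $j=0$ or $S_B=0$. Otherwise, $u_B$ is the concatenation of the vectors $t_Du_D$, and
$$t_Du_D-t'_Du'_D=t_D(u_D-u'_D)+(t_D-t'_D)u'_D.$$
By induction, the first terms have combined norm at most $\delta_{j-1}\|u_B\|_2$. There are at most $b_j$ children, each with $\|u_D\|_2\le1$, and $\|u_B\|_2\ge b_j^{-1/2}$. The second terms thus have combined norm at most
$$\epsilon_j(1+\delta_{j-1})\big(\|u_B\|_2+b_j^{-1/2}\big)\le2\epsilon_j(1+\delta_{j-1})\|u_B\|_2.$$
This proves the claim, and $\delta_J\le e^{\gamma/4}-1\le\gamma/2$.

If $S=0$, then $x=x'=0$. Otherwise $x=Su$ and $x'=S'u'$ at the top level, so
$$\|x-x'\|_2\le S\|u-u'\|_2+|S-S'|\,\|u'\|_2\le\delta_J+\frac{\gamma}{16}(1+\delta_J)\le\gamma.$$

For $x\in B_d$, use one extra layer to form $y=(\rho(x),\rho(-x))\in B_{2d}^+$, and apply the construction to $y$ with $\gamma/2$. We have $\|x-x'\|_2\le\sqrt2\|y-y'\|_2$. The cost changes by a constant factor, because $\lambda_L(2d)\le\lambda_L(d)+1$ and $\psi_h(\gamma/2)\le2\psi_h(\gamma)+1$ for every $h$.

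**Proposition 8.** *For $L\ge2$ and $\gamma\le1/2$, an $L$-layer network with $\mathcal O(d[\psi_{\lfloor L/2\rfloor}(\gamma)+\lambda_L(d)])$ wires divides $B_d^+$ into cells of diameter at most $\gamma$. With $L+1$ layers, the same holds for $B_d$.* ∎

### 4.4 The entropy network

Let $\varphi(t)=-t\ln t$. For a probability vector $x$, the chain rule gives
$$H(x)=\sum_{j=1}^J\ \sum_{B\text{ of level }j}\ \sum_{D\text{ child of }B}S_B\,\varphi(S_D/S_B), \tag{9}$$
where terms with $S_B=0$ are zero.

Replace $\varphi$ by its piecewise linear interpolant on the grid of Section 4.1, with $b=b_j$. Each term of (9) becomes a linear combination of the neurons $\rho(S_D-t_iS_B)$.

On a grid interval of length $\ell$, the interpolation error is at most $\ell$. Indeed, it equals $t\ln(\ell/t)\le\ell/e$ on the first interval. On any other interval, $|\varphi''|\le1/\ell$, so the error is at most $\ell/8$. The error from level $j$ is therefore at most
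$$\sum_BS_B\sum_D\frac{t_D+1/b_j}{q_1}\le\frac{2}{q_1}.$$

Take $q_1=\lceil4/\epsilon\rceil\tau_{j-1}$. The total error is at most $\epsilon$, and these neurons use $\mathcal O(d/\epsilon)$ wires, including those to the output. Lemma 7 with $\gamma=1/2$ supplies the sums. For $L=1$, use a single block with $b\in[d,2d]$, $q_1=\lceil2/\epsilon\rceil$ and the constant $S_B=1$.

**Proposition 9.** *For $L\ge1$ and $0<\epsilon\le1$, an $L$-layer network with $\mathcal O(d\lambda_L(d)/\epsilon)$ wires approximates $H$ within $\epsilon$ on all probability vectors.* ∎

## 5 Depth efficiency and generalization bounds

### 5.1 Depth efficiency of covering

Theorem 5 gives $W_L(B_d,\gamma)\ge c\,d\log(1/\gamma)$ at every depth. It gives a matching upper bound at depth $1+\max(\alpha(d),2\lceil\log_2(1/\gamma)\rceil)$.

Conversely, suppose that $wd$ wires suffice at depth $L$. Then $\lambda_L(d)=\mathcal O(w)$. For $t\ge3$, equation (1) gives
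$$A_{L+1}(t)=A_L(A_{L+1}(t-1))\ge A_L(t+1),$$
so $\alpha(d)\le L+\mathcal O(w)$. If $w=\mathcal O(\log(1/\gamma))$, the condition $\psi_{\lceil L/2\rceil}(\gamma)=\mathcal O(w)$ also forces $\log(1/\gamma)=\mathcal O(L)$. For fixed $d$ and $L$, the lower bound is matched by (8).

**Corollary 10.** *On $B_d$, for $\gamma\le1/2$:*

*(i) The least number of wires over all depths is $\Theta(d\log(1/\gamma))$. The depth needed to attain this order is $\Theta(\log(1/\gamma)+\alpha(d))$.*

*(ii) For every sufficiently large constant $w$, the least depth that halves the radius with $wd$ wires is $\alpha(d)+\mathcal O_w(1)$.*

*(iii) For fixed $d$ and $L$, the optimal radius has order $\#W^{-\lceil L/2\rceil}$.* ∎

### 5.2 Depth efficiency of regression and classification

A network that approximates $H$ within $\epsilon$ cannot take equal values at two vectors whose entropies differ by more than $2\epsilon$. Theorem 3(iii) and Proposition 9 therefore give matching bounds.

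**Theorem 11.** *Fix $\epsilon>0$ and $L\ge1$. As $d\to\infty$, the least number of wires of an $L$-layer ReLU network that approximates the entropy within $\epsilon$ on all probability vectors in $\mathbb R^d$ is $\Theta_\epsilon(d\lambda_L(d))$.* ∎

One hidden layer costs $\Theta(d\log d)$, and two cost $\Theta(d\log^*d)$. Since $\lambda_{L+1}=o(\lambda_L)$, every additional layer saves an unbounded factor on the same target at the same accuracy.

For classification, apply Theorem 3(ii) to the difference of the two class scores. Separating the ball of any fixed radius $\eta\in(0,1)$ from the unit sphere requires $\Omega_\eta(d\lambda_L(d))$ wires.

### 5.3 Generalization bounds

Let the target $f$ and the network have Lipschitz constants $K_f$ and $K_{\mathcal M}$. If each cell meeting $B_d$ contains a training point $x_i\in B_d$, the triangle inequality used in [1] gives
$$\sup_{B_d}|f-\mathcal M|\le\max_i|f(x_i)-\mathcal M(x_i)|+2(K_f+K_{\mathcal M})\gamma_s.$$
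Theorem 5 determines how small the geometric factor $\gamma_s$ can be.

In particular, the rate $\gamma_s\le1/\#W$ cannot hold independently of the dimension. For $\#W\ge2$, it requires $\#W\ge d\log_2d$, because $2^{\#W}\ge\gamma_s^{-d}$. For large $d$, it is unattainable with at most two layers. With three or more layers, it is eventually exceeded.

A small radius does not reduce the data needed for this argument. Occupying every cell still takes at least $\gamma_s^{-d}$ training points.

## 6 Discussion

### 6.1 Other architectures

Our constructions use skip connections. They can be put in the series form of [1] by copying values through neurons that are active on the whole domain. This multiplies the number of wires by at most $L+1$.

The lower bounds extend, with different constants, to any fixed continuous piecewise linear activation with finitely many pieces. Such an activation is an affine combination of a bounded number of ReLUs of affine functions of the same pre-activation.

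### 6.2 Remaining gaps

On the whole ball, our upper and lower bounds differ by one layer, which is spent separating positive and negative parts. We do not know whether this layer is necessary. For odd $L$ on $B_d^+$, the bounds match when either $d$ or $\gamma$ is fixed, but not jointly.

For the ball classifier, we have proved only the lower bound. Small cells do not by themselves provide an inexpensive way to compute the Euclidean norm.

### 6.3 Worst-case and average-case error

The radius $\gamma_s$ is a worst-case quantity, and Theorem 11 concerns uniform error. The hard inputs in Lemma 2 depend on the network. Our results leave open whether a comparable hierarchy holds for the expected error under a fixed input distribution.
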